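# The Minimal Order of a Byzantine-Resilient Observer over Time-Varying Networks and Analog Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory a sensor needs to track an unstable LTI system when up to $f\ge1$ of its neighbors are Byzantine and its links lose packets. We measure memory by the order of a filter with continuous update maps. A clock and the record of packet arrivals are not counted. For a mode of dimension $n$, on a strongly $(2f+1)$-robust network with bounded link outages, we construct a filter of order $n+1$ that converges at any prescribed exponential rate. We then show that on a star network every filter of order $n$ fails once the outages are long enough. The minimal order is therefore exactly $n+1$, for every $f$. On strongly $r$-robust networks with erasure probability $p$, our filter is mean-square stable whenever $\rho^2p^{r-2f}<1$, where $\rho$ is the spectral radius of the mode. No filter of any order does better over this class of networks. For scalar modes, we prove that filters of order one have a strictly smaller threshold. When $r=2f+1$, their threshold tends to zero as $f$ grows, while order two tolerates every $p<1/\rho^2$. This answers a question of Mitra and Sundaram on whether memory helps against erasures. All guarantees and lower bounds concern the worst-case error against adversaries that know the loss pattern in advance.

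## I. Introduction

Consider a sensor that cannot observe an unstable mode of a plant and must learn it from neighbors, $f$ of which may lie. If all neighbors report at once, the sensor can discard the extreme reports and use the rest. If packets are lost, the reports arrive at different times, and each one may be false when it arrives. The usual remedy is to store reports until there are enough to compare.

Mitra and Sundaram [1] use this remedy for networks with bounded link outages. Their sliding-window algorithm (SW-LFSE) stores at least $2f+1$ time-stamped estimates for each mode. For random erasures they use a memoryless rule instead, and they close by asking whether memory would permit higher erasure probabilities. In this paper we determine how far the memory of their first algorithm can be reduced, and we show what that memory gains over erasure channels. One real number beyond the estimate itself is enough for both purposes.

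**Related Work:** Resilient observers for static graphs and arbitrary spectra are developed in [2]. The algorithm of [3] handles jointly strongly $(3f+1)$-robust graph sequences without a precomputed subgraph, and it too keeps a list of $2f+1$ estimates. Resilient consensus under delays and link losses likewise relies on stored neighbor values [4], [5]. Trimming rules [6] and saturated updates [7] need no such list, but those works treat static quantities. Without adversaries, the critical erasure probability of a network is given by a cut condition [8]. We know of no earlier lower bound on the order of a resilient observer that depends on link losses, and of no such observer for arbitrarily unstable plants and bounded outages whose order is independent of $f$.

Our construction draws on several known ideas. The majority algorithm of Boyer and Moore [9] keeps one candidate and one counter. Our filter can be viewed as a continuous analogue that tolerates inexact votes. Its Lyapunov function comes from the relation between Cauchy location–scale likelihoods and Busemann functions on hyperbolic space [10], [11]. Its update has the algebraic form of covariance intersection [12]. Counting real variables under a regularity assumption goes back at least to Abelson [13].

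**Contributions:** Let $n$ be the dimension of the mode and $\rho$ the modulus of its eigenvalues.

1. We construct a continuous filter of order $n+1$ that also uses a clock and one bit per designated neighbor (Theorem 1). Under the graph and outage conditions of [1], it converges at any prescribed exponential rate. On strongly $r$-robust networks with erasures, it is mean-square stable if $\rho^2p^{r-2f}<1$.

2. We prove a lower bound for every continuous filter of order $n$ on a star (Theorem 2). After $q$ intervals, in each of which at most $f$ neighbors are heard, its worst-case uncertainty about the initial state has shrunk by at most a constant times $2^q$. Hence $n+1$ is the minimal order when $f\ge1$ and $\rho>1$.

3. For scalar modes on a star, we determine the best effective erasure probability of continuous filters of order one to within a factor of $64$, uniformly in $r$, $f$ and $p$ (Proposition 2 and Theorem 3). For $f\ge1$ it is strictly worse than that of order two.

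The lower bounds allow arbitrary continuous encoders at the sources and unlimited memory of which packets arrived when. They use adversaries that know the link pattern in advance, and our positive results hold against the same adversaries.

## II. System and Attack Model

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|A\|$ for the induced matrix norm. The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of in-neighbors of node $i$.

**System Model:** As in [1], [2], the plant is put in real Jordan form, and each unstable or marginally stable eigenvalue (or conjugate pair) is treated separately. We therefore consider one mode,

$$z[k+1]=Az[k]+w[k],\qquad z[k]\in\mathbb R^n, \tag{1}$$

where all eigenvalues of $A$ have modulus $\rho\ge1$. The setting of [1] is $n=1$. The disturbance $w$ is zero everywhere except in Theorem 1.

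The *sources* $\mathcal S$ are the nodes that can detect the mode from their own measurements. We write $\hat z_i[k]$ for the estimate at node $i$.

**Assumption 1.** For a known $\gamma\in(0,1]$ and an unknown $\omega\ge0$, we have $|w[k]|\le\omega\gamma^k$, and $|\hat z_l[k]-z[k]|\le\omega\gamma^k$ at every non-adversarial source $l$.

Without noise, local Luenberger observers meet this assumption for any chosen $\gamma$. The case $\gamma=1$ covers bounded persistent noise.

**Network Model:** Following [1], $\mathcal G$ is *strongly $r$-robust* with respect to $\mathcal S$ if every nonempty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node with at least $r$ in-neighbors outside $\mathcal C$. Throughout, we assume this property with

$$r\ge2f+1,\qquad c\triangleq r-2f .$$

Apply the definition repeatedly to the set of nodes not yet listed. This orders the non-source nodes so that each node $i$ has a set $\mathcal P_i\subseteq\mathcal N_i$ of $r$ *parents*, all of them sources or earlier nodes. These sets play the role of the acyclic subgraph (MEDAG) of [1] and are fixed in advance.

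A packet sent at time $k$ is received at time $k$ if its link is active, and is lost otherwise. We consider the two loss models of [1].

- **Bounded outages.** Each link from a parent is active at least once in every $T+1$ consecutive steps.
- **Erasures.** Each link is inactive with probability $p\in(0,1)$, independently across links and times.

The states of all links at all times form the *link pattern*.

**Adversary Model:** An unknown set $\mathcal A$ of nodes is adversarial, and the other nodes are *regular*. Each regular node has at most $f$ adversarial in-neighbors. An *attack* specifies what each adversarial node sends on each link at each time, and it may include silence. For a given initial state, set $\mathcal A$ and link pattern, the worst-case error is

$$\Delta_i[k]\triangleq\sup_{\text{attacks}}|\hat z_i[k]-z[k]| .$$

The supremum is taken after the link pattern is fixed, so the adversary may use the whole pattern.

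**Objective:** An algorithm *succeeds under bounded outages* if $\Delta_i[k]\to0$ for every initial state, admissible $\mathcal A$, admissible link pattern and regular node $i$. It *succeeds under erasures* if $E[\Delta_i[k]^2]\to0$ for every initial state, admissible $\mathcal A$ and regular node $i$. We seek the least memory with which success is possible.

## III. Preliminaries

**Definition 1 (Order).** A non-source node runs a *filter of order $m$* if it has a state $\xi[k]\in\mathbb R^m$, with $\xi[0]$ fixed, such that:

1. $\xi[k+1]$ is a continuous function of $\xi[k]$ and the packets received at time $k$;
2. its estimate and outgoing packets at time $k$ are continuous functions of $\xi[k]$.

These functions may depend arbitrarily on $k$ and on the record of which neighbors have been heard at which times. Packets are real vectors of a prescribed length, and malformed packets count as lost.

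Some regularity is needed here, since otherwise the digits of one real number could store any list. Filters of order $n$ include the memoryless rule of [1], whose only state is the estimate. A filter of lower order becomes one of order $n$ by adding constant coordinates.

Our lower bounds concern the following network.

**Definition 2 (Star).** The *$r$-star* has $r$ sources and one non-source node, with a link from each source to that node. Every source knows $z[0]$. At time $k$, a regular source $l$ sends $\mu_{l,k}(z[0])$, where $\mu_{l,k}$ is any continuous map chosen by the designer.

The $r$-star is strongly $r$-robust, and any set $B$ of $f$ sources may be adversarial. Below, $B$ and $B'$ always denote sets of $f$ sources. We write $\Delta[k;x,B]$ for the worst-case error of the non-source node when $z[0]=x$ and $\mathcal A=B$.

We say that source $l$ *reports* $v$ at time $k$ if it sends $\mu_{l,k}(v)$. The attacks in our lower bounds consist only of such reports, so the record of arrivals is determined by the link pattern.

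Fix a filter and a link pattern. Let $\varphi_k(x)$ be the state at time $k$ when all sources always report $x$. Let $I_k(x,B)$ be the set of states reachable at time $k$ when the sources outside $B$ always report $x$ and those in $B$ report arbitrary values. The map $\varphi_k$ is continuous. The set $I_k(x,B)$ contains $\varphi_k(x)$, and it is connected because it is a continuous image of a Euclidean space.

**Lemma 1.** *Suppose that $I_k(x,B)$ meets $I_k(y,B')$. Then*

$$\Delta[k;x,B]+\Delta[k;y,B']\ge|A^k(x-y)| . \tag{2}$$

*If, in addition, every link active during $[k,k')$ starts in $B\cup B'$, then $I_{k'}(x,B)$ meets $I_{k'}(y,B')$.*

*Proof.* A common state gives a common estimate, and (2) follows from the triangle inequality. For the second claim, start from the common state. Let the sources in $B'$ report $x$, and let those in $B\setminus B'$ report $y$. The received packets are consistent with both $(x,B)$ and $(y,B')$. ∎

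The next lemma converts a bound over a ball of initial states into a bound for one initial state. Neither lemma requires a particular order.

**Lemma 2.** *On the $r$-star, let $R_k(x,B)$ be either $\Delta[k;x,B]$ for a fixed link pattern, or $E[\Delta[k;x,B]^2]$ under erasures. Suppose that $\limsup_k\sup_{x\in\mathbb B}\max_BR_k(x,B)=\infty$ for every closed ball $\mathbb B$ of positive radius. Then $\limsup_kR_k(x,B)=\infty$ for some $x$ and $B$.*

*Proof.* For a fixed pattern and attack, the error is continuous in $x$. Only finitely many patterns occur before time $k$, so $R_k(\cdot,B)$ is lower semicontinuous. The sets

$$\{x:\ R_k(x,B)\le M\text{ for all }k\ge M\text{ and all }B\},\qquad M=1,2,\dots,$$

are therefore closed. If the conclusion fails, they cover $\mathbb R^n$. By Baire's theorem one of them contains a ball, contrary to the hypothesis. ∎

## IV. Secure State Estimation with One Extra Scalar

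Each node keeps a pair $P=(y,s)$, where $y\in\mathbb R^n$ is an estimate and $s>0$ is a scale. For a second pair $Q=(y',s')$, define $D\ge0$ by

$$\cosh D=\frac{|y-y'|^2+s^2+s'^2}{2ss'} .$$

Given a gain $\kappa>1$, put $\ell=\ln\kappa$. If $D\le\ell$, set $\Phi_\kappa(P,Q)=Q$. Otherwise set $\Phi_\kappa(P,Q)=(y^+,s^+)$, where

$$\frac1{s^+}=\frac\alpha s+\frac\beta{s'},\qquad \frac{y^+}{s^+}=\frac{\alpha y}s+\frac{\beta y'}{s'},\qquad \alpha=\frac{\sinh(D-\ell)}{\sinh D},\qquad\beta=\frac{\sinh\ell}{\sinh D}. \tag{3}$$

The two cases agree at $D=\ell$, so $\Phi_\kappa$ is continuous. Geometrically, it moves $P$ toward $Q$ by a distance of at most $\ell$ in the upper half-space model of hyperbolic space.

The algorithm has parameters $a>\rho$ and $\theta>1$. We use coordinates in which $\|A\|<a$, obtained by rescaling the real Jordan form. Time is divided into rounds $[t_q,t_{q+1})$, with $t_0=0$ and nondecreasing lengths $\tau_q=t_{q+1}-t_q\ge1$.

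A source $l$ sends $(\hat z_l[k],\gamma^k)$ at time $k$. A non-source node $i$ starts from $(\hat z_i[0],s_i[0])=(0,1)$. It keeps one flag per parent and clears all flags at the start of each round. At time $k$ in round $q$, it acts as follows.

1. It sends $(\hat z_i[k],s_i[k])$ and sets $P$ equal to this pair.
2. It goes through its parents in a fixed order. If a parent's flag is clear and its packet $Q$ has arrived, the node replaces $P$ by $\Phi_\kappa(P,Q)$, with $\kappa=\theta^{\tau_q}$, and sets that flag.
3. With $(y,s)$ the resulting pair, it sets $\hat z_i[k+1]=Ay$ and $s_i[k+1]=as$.

We call this the Estimate-and-Scale (ES) filter. If the scale is stored and sent as $\ln s$, it is a filter of order $n+1$ in the sense of Definition 1.

**Remark 1.** The filter discards each packet after one use and needs no time-stamps. Besides its state and the clock, it stores $r$ bits. Under the spectral assumption of [1], it keeps two real numbers per mode, whereas SW-LFSE keeps at least $2f+1$.

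## V. Analysis of the ES Filter

Let $\tau(k)$ be the length of the round that contains $k$. In the following result, the supremum defining $\Delta_i[k]$ also ranges over all disturbances and source estimates allowed by Assumption 1.

**Theorem 1.** *Let $\mathcal G$ be strongly $r$-robust with respect to $\mathcal S$, with $r\ge2f+1$, and let Assumption 1 hold. The ES filter gives the following guarantees at every regular node $i$.*

- **(Bounded outages)** *If $\theta^c\ge2a/\gamma$ and $\tau_q\ge T+1$ for all large $q$, then*
$$\Delta_i[k]\le C^{\tau(k)}\gamma^k .$$

- **(Erasures)** *Suppose that $\rho^2p^c<\gamma^2$. Choose $a>\rho$ with $ap^{c/2}<\gamma$, and let $\theta=p^{-1/2}$. If $2^{r/2}(ap^{c/2}/\gamma)^{\tau_q}\le1/2$ for all large $q$, then*
$$E[\Delta_i[k]^2]^{1/2}\le C^{\tau(k)}\gamma^k .$$

*The constant $C$ does not depend on $k$, and is uniform over bounded sets of initial states.*

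With rounds of a large enough constant length, the error is $O(\gamma^k)$. In particular, bounded noise of unknown size gives bounded error. With $\tau_q=q+1$, the error is at most $\gamma^ke^{O(\sqrt k)}$, and $T$ need not be known. Thus, without noise, the filter can be tuned to succeed under all bounded outages, or under erasures whenever $\rho^2p^{r-2f}<1$.

The proof rests on one inequality. It says that a false packet can raise a certain potential by at most the factor by which an accurate packet lowers it.

**Lemma 3.** *Fix $x\in\mathbb R^n$ and $\delta\ge0$, and let $V(y,s)=(|y-x|^2+s^2+\delta^2)/s$. For all pairs $P,Q$,*

$$V(\Phi_\kappa(P,Q))\le\min\{\kappa V(P),\ \kappa^{-1}V(P)+V(Q)\}. \tag{4}$$

*Proof.* Let $\alpha,\beta$ be any real numbers with $J\triangleq\alpha/s+\beta/s'>0$, and let $y^+=(\alpha y/s+\beta y'/s')/J$. Completing the square gives

$$\alpha V(P)+\beta V(Q)=J\big(|y^+-x|^2+\delta^2\big)+\frac{\alpha^2+\beta^2+2\alpha\beta\cosh D}{J}. \tag{5}$$

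First take $\beta=-1$ and $\alpha>e^D$. The definition of $D$ implies $e^D\ge s/s'$, so $J>0$. The last numerator in (5) equals $(\alpha-e^D)(\alpha-e^{-D})$, which is positive. Letting $\alpha$ decrease to $e^D$ yields

$$V(Q)\le e^DV(P). \tag{6}$$

This proves (4) when $D\le\ell$.

When $D>\ell$, take $\alpha,\beta$ as in (3). The identity

$$\sinh^2u+\sinh^2v+2\sinh u\,\sinh v\,\cosh(u+v)=\sinh^2(u+v)$$

shows that the last numerator in (5) equals $1$. Since $J=1/s^+$, we obtain

$$V(\Phi_\kappa(P,Q))=\alpha V(P)+\beta V(Q).$$

Direct calculation gives $\alpha\le e^{-\ell}$, $\beta\le1$ and $\alpha+\beta e^D=e^\ell$. The first two relations give the second bound in (4). The third, together with (6), gives the first bound. ∎

*Proof of Theorem 1.* We have $a>\|A\|$ and $a>1$. Put

$$\eta^2=\frac{a^2\omega^2}{(a^2-\|A\|^2)(a^2-1)} .$$

At time $k$ we use the potential of Lemma 3 with $x=z[k]$ and $\delta=\eta\gamma^k$. Let $U_i[k]$ be its value at the pair sent by the regular node $i$. Then $U_i[k]\ge2|\hat z_i[k]-z[k]|$. At a regular source, $U_l[k]\le(\omega^2+1+\eta^2)\gamma^k$.

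*Prediction.* For any vector $e$, the Cauchy–Schwarz inequality gives

$$|Ae-w[k]|^2\le a^2|e|^2+\frac{a^2\omega^2\gamma^{2k}}{a^2-\|A\|^2}.$$

By the choice of $\eta$, and since $\gamma\le1$,

$$|Ae-w[k]|^2+\eta^2\gamma^{2k+2}\le a^2\big(|e|^2+\eta^2\gamma^{2k}\big).$$

Hence step 3, together with the advance from $k$ to $k+1$, multiplies the potential by at most $a$.

*One round.* Fix a regular non-source node $i$ and a set of $r-f$ of its regular parents. Consider round $q$, and write $\tau=\tau_q$ and $\kappa=\theta^\tau$. Let $H$ be the number of these parents whose links to $i$ are active at least once in the round. Let $Y$ be the sum of $U_l[k]$ over all regular parents $l$ and all times $k$ in the round.

The round contains $\tau$ predictions. Because of the flags, it contains at most $f$ updates with adversarial packets, and each multiplies the potential by at most $\kappa$. It contains at least $H$ updates with regular packets. By (4), each of these divides the potential by $\kappa$ and adds at most one term of $Y$, with no term used twice. Therefore

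$$U_i[t_{q+1}]\le a^\tau\kappa^f\big(\kappa^{-H}U_i[t_q]+Y\big), \tag{7}$$

$$U_i[k]\le a^\tau\kappa^f\big(U_i[t_q]+Y\big),\qquad t_q\le k\le t_{q+1}. \tag{8}$$

Both inequalities remain true when every $U_l[k]$ is replaced by its supremum over attacks, disturbances and source estimates. We make this replacement. Then $U_i[t_q]$ depends only on the link states before $t_q$, and under erasures it is independent of $H$.

*Contraction.* Write $\|X\|_2=E[X^2]^{1/2}$. Under bounded outages the pattern is fixed, and this is just $|X|$. We claim that for all large $q$,

$$a^\tau\,\|\kappa^{f-H}\|_2\le\gamma^\tau/2. \tag{9}$$

Under bounded outages, $H=r-f$ once $\tau\ge T+1$. The left side of (9) is then $(a\theta^{-c})^\tau\le(\gamma/2)^\tau$.

Under erasures, $H$ is binomial with parameters $r-f$ and $1-p^\tau$, and $\kappa^{-2}=p^\tau$. Thus

$$E[\kappa^{2(f-H)}]\le\kappa^{2f}(p^\tau+\kappa^{-2})^{r-f}=2^{r-f}p^{c\tau},$$

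and (9) follows from the condition on $\tau_q$.

*Induction over the nodes.* Let $u_i[k]=\gamma^{-k}\|U_i[k]\|_2$. We show that each regular node has a constant $C_i\ge1$ such that $u_i[k]\le C_i^{\tau_q}$ for all $q$ and all $t_q\le k\le t_{q+1}$. This holds at the sources.

Suppose that it holds at the regular parents of $i$, with a common constant $C'$. Put $\Lambda=a\theta^f/\gamma$ and $K=2r\Lambda C'$. By Minkowski's inequality,

$$\gamma^{-t_{q+1}}a^\tau\kappa^f\|Y\|_2\le r\tau(\Lambda C')^\tau\le K^\tau .$$

Now (7), (9) and independence give, for all $q$ beyond some $q_0$,

$$u_i[t_{q+1}]\le\tfrac12u_i[t_q]+K^{\tau_q}.$$

Since $\tau_q$ is nondecreasing, $u_i[t_q]\le u_i[t_{q_0}]+2K^{\tau_q}$ for $q\ge q_0$. Inequality (8) gives $u_i[k]\le\Lambda^{\tau_q}u_i[t_q]+K^{\tau_q}$ throughout every round, including the finitely many rounds before $q_0$. The claim follows, and with it the theorem. ∎

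**Remark 2.** The saving in memory has a cost in the transient. Our bound lets the adversaries amplify the error by $\theta^{f\tau_q}$ within a round, at each level of the network. We make no claim that the constant $C$ is optimal.

## VI. A Lower Bound for Time-Varying Networks

We now show that the extra scalar cannot be removed. The reason is topological. If an accurate filter has only $n$ state variables, every state that an attack can produce is also the attack-free state for some nearby initial condition. The filter therefore has no room to record that it has seen conflicting reports.

We use standard properties of the Brouwer degree [14, Ch. 1]. The degree $\deg(\varphi,\Omega,\xi)$ is invariant under homotopies that avoid $\xi$ on $\partial\Omega$. It is constant as $\xi$ ranges over a connected set disjoint from $\varphi(\partial\Omega)$. If it is nonzero, then $\xi\in\varphi(\Omega)$. We also use Borsuk's theorem: a continuous odd map from a closed ball centered at $0$ in $\mathbb R^n$ into $\mathbb R^n$, with no zero on the boundary, has odd degree at $0$.

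**Theorem 2.** *Let $f\ge1$, and consider any filter of order $n$ on the $r$-star. Suppose that $[0,k)$ splits into $q$ intervals, in each of which at most $f$ distinct sources have active links. Then every closed ball of radius $R>0$ contains an initial state $x$ such that, for some $B$,*

$$\Delta[k;x,B]\ge\frac{2^{-q-2}R}{\|A^{-k}\|}. \tag{10}$$

*Consequently, let $b=\lceil r/f\rceil$. If $T+1\ge b$ and $\rho^{T+1}>2^b$, then no filter of order $n$ succeeds under bounded outages.*

*Proof.* Let $0=k_0<\dots<k_q=k$ be the endpoints of the intervals. Put $I^j(x)=\bigcup_BI_{k_j}(x,B)$. This set is connected, because all its parts contain $\varphi_{k_j}(x)$. Call $x$ and $y$ *confusable at stage $j$* if $I^j(x)$ meets $I^j(y)$.

Let $\mathbb B_t$ be the closed ball of radius $t$ concentric with the given ball. Let $\mathsf S(j,t,\varepsilon)$ be the statement that any two points of $\mathbb B_t$ that are confusable at stage $j$ lie at distance less than $\varepsilon$. We claim that, for $0<\varepsilon\le t$,

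$$\mathsf S(j+1,t,\varepsilon)\ \Longrightarrow\ \mathsf S(j,t-\varepsilon,2\varepsilon). \tag{11}$$

Assume the left side and write $\varphi=\varphi_{k_j}$. Choose $B'$ to contain every source whose link is active in $[k_j,k_{j+1})$. If $\varphi(y)\in I_{k_j}(x,B)$, then this set meets $I_{k_j}(y,B')$. By Lemma 1, $x$ and $y$ are confusable at stage $j+1$. Hence

$$x,y\in\mathbb B_t\ \text{ and }\ \varphi(y)\in I^j(x)\quad\Longrightarrow\quad|x-y|<\varepsilon. \tag{12}$$

In particular, $\varphi$ takes different values at any two points of $\mathbb B_t$ that are at distance $\varepsilon$.

Fix $x\in\mathbb B_{t-\varepsilon}$, and let $\Omega$ be the open ball of radius $\varepsilon$ about $x$. As in the usual proof of invariance of domain [14], consider

$$\Psi_h(u)=\varphi\Big(x+\frac u{1+h}\Big)-\varphi\Big(x-\frac{hu}{1+h}\Big),\qquad|u|\le\varepsilon,\quad0\le h\le1 .$$

For $|u|=\varepsilon$, the two arguments lie in $\mathbb B_t$ at distance $\varepsilon$, so $\Psi_h(u)\ne0$. The map $\Psi_1$ is odd, and $\Psi_0(u)=\varphi(x+u)-\varphi(x)$. Borsuk's theorem gives $\deg(\varphi,\Omega,\varphi(x))\ne0$.

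The connected set $I^j(x)$ contains $\varphi(x)$, and by (12) it avoids $\varphi(\partial\Omega)$. The degree is thus nonzero at all its points, so

$$I^j(x)\subseteq\varphi(\Omega).$$

Now suppose that $x'\in\mathbb B_{t-\varepsilon}$ is confusable with $x$ at stage $j$. A common state has the form $\varphi(y)$ with $y\in\Omega$. Then $|x-y|<\varepsilon$, and (12) gives $|x'-y|<\varepsilon$. This proves (11).

Take $\varepsilon=2^{-q-1}R$. If $\mathsf S(q,R,\varepsilon)$ held, then $q$ applications of (11) would give $\mathsf S(0,R-(2^q-1)\varepsilon,R/2)$. This is false, since the radius exceeds $R/2$ and all points are confusable at stage $0$. So two points of $\mathbb B_R$ at distance at least $\varepsilon$ are confusable at stage $q$. Now (2) gives (10).

For the last assertion, split the sources into $b$ groups of size at most $f$. Activate the links of group $j\in\{0,\dots,b-1\}$ exactly at the times congruent to $j$ modulo $T+1$. This pattern is admissible. At $k=M(T+1)$, bound (10) applies with $q=Mb$. Since $\|A^{-k}\|^{1/k}\to1/\rho$, its right side tends to infinity when $\rho^{T+1}>2^b$. Lemma 2 completes the proof. ∎

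**Corollary 1.** *Let $f\ge1$, $r\ge2f+1$ and $\rho>1$. The least order that suffices for success on all strongly $r$-robust networks and for all outage bounds $T$ is exactly $n+1$. For $r=2f+1$, order $n$ fails on the star whenever $T\ge2$ and $\rho^{T+1}>8$, even if $T$ and the link pattern are known to the designer.*

**Remark 3.** The base $2$ in (10) cannot be replaced by a smaller universal constant. Take $n=f=1$ and $|z[0]|\le1$, and let the $r$ sources be heard in turn, one per step. Fix $\beta\in(1/2,1)$. The node keeps an estimate of $z[0]$, initially zero, and moves it toward each report by at most $u_k=u_0\beta^k$, in the manner of a saturated update [7].

Let $b_k=\sum_{t\ge k}\pm u_t$, with a minus sign at the adversary's turns. Then

$$b_k\ge u_k\Big(\frac1{1-\beta}-\frac2{1-\beta^r}\Big),$$

which is positive when $r$ is large. Choose $u_0$ so that $b_0\ge1$. By induction, the error in $z[0]$ at time $k$ is at most $b_k=O(\beta^k)$.

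## VII. Memory over Analog Erasure Channels

### A. Filters of arbitrary order

We first check that no increase in order can improve the erasure condition of Theorem 1. The argument combines the cut bound of [8] with the indistinguishability argument of [2], and we include it as a benchmark.

**Proposition 1.** *If $\rho^2p^{r-2f}\ge1$, no filter of any order succeeds on the $r$-star.*

*Proof.* Fix disjoint sets $B,B'$. With probability $p^{ck}$, no link from outside $B\cup B'$ is active before time $k$. On this event, Lemma 1 gives $\Delta[k;x,B]+\Delta[k;0,B']\ge|A^kx|$. Take $x\ne0$ in the span of the real and imaginary parts of an eigenvector, so that $|A^kx|$ is at least a positive multiple of $\rho^k$. The sum of the two mean-square errors is then at least a positive multiple of $(\rho^2p^c)^k$. ∎

### B. Filters of order one

For the rest of the paper, $n=1$ and $f\ge1$. Define

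$$\pi(p)\triangleq\sum_{j=0}^{f}\binom{r-f}{j}(1-p)^jp^{r-f-j}.$$

This is the probability that at most $f$ of $r-f$ given links are active. It satisfies $\pi(p)>p^c$, since the erasure of $c$ specified links is only one of the ways in which this can happen.

The condition in [1], which is stated for $r=mf+1$ with $m\ge3$, is $\rho^2\bar p<1$. Here $\bar p$ is the probability that at most $2f$ of the $r-f$ links are active. Using the node's own estimate in the comparison, as in [6], already improves $\bar p$ to $\pi(p)$.

**Proposition 2.** *If $\rho^2\pi(p)<1$, a filter of order one succeeds on every strongly $r$-robust network.*

*Proof.* At each step, node $i$ lists the estimates received from its parents. If there are fewer than $2f+1$, it pads the list to that length with copies of its own estimate. It selects the $(f+1)$-th smallest entry and multiplies it by $A$.

At most $f$ entries are adversarial. The selected entry therefore lies in the convex hull of the node's own estimate and those of its regular parents. If at least $f+1$ regular parents are heard, at most $f$ entries come from elsewhere, and the selected entry lies in the convex hull of the regular parents' estimates alone.

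Fix $r-f$ regular parents, and let $H_k$ count those heard at time $k$. Then

$$\Delta_i[k+1]\le\rho\,\mathbf 1\{H_k\le f\}\,\Delta_i[k]+\rho\sum_{l\in\mathcal P_i\setminus\mathcal A}\Delta_l[k].$$

As $H_k$ is independent of $\Delta_i[k]$,

$$\|\Delta_i[k+1]\|_2\le\rho\sqrt{\pi(p)}\,\|\Delta_i[k]\|_2+\rho\sum_{l\in\mathcal P_i\setminus\mathcal A}\|\Delta_l[k]\|_2 .$$

Induction over the nodes completes the proof. ∎

The next result shows that no filter of order one improves on $\pi(p)$ by more than a universal factor.

**Theorem 3.** *Let $n=1$ and $f\ge1$, and define*

$$\Pi(p)\triangleq\frac{63\,p^{r-2f}+\pi(p)}{64}.$$

*If a filter of order one succeeds under erasures on the $r$-star, then*

$$\rho^{2L}\,\Pi(p^L)\le1\qquad\text{for every integer }L\ge1. \tag{13}$$

*In particular, $\rho^2\pi(p)\le64$.*

*Proof.* Fix $L$, a horizon $k=qL$, and a closed interval of length $W>0$. Choose a grid $X_0$ of $M=2\cdot4^q$ points in the interval, with spacing $d=W/M$. Let $\sigma_j$ be the set of sources whose links are active at least once in the block $[jL,(j+1)L)$. Each source is absent from $\sigma_j$ with probability $p^L$, independently across sources and blocks.

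Since the state is scalar, the sets $I_{jL}(x,B)$ are intervals. A *tie of size $\nu$* at stage $j$ consists of disjoint sets $X,Y\subseteq X_0$ of size $\nu$, and disjoint sets $B,B'$, such that

$$I_{jL}(x,B)\cap I_{jL}(y,B')\ne\emptyset\qquad\text{for all }x\in X,\ y\in Y .$$

At stage $0$ there is a tie of size $\nu_0=4^q$. We construct ties of sizes $\nu_1,\dots,\nu_q$, each determined by the link states in the preceding blocks. Size zero means that the construction has stopped. Otherwise $\nu_j$ will be a power of $4$ that is at least $4^{q-j}$.

*Step 1: freeing one adversarial set.* Consider a tie of size $\nu>0$ at stage $j<q$, and omit the time subscript. We claim that one of the two families $\{I(x,B)\}_{x\in X}$ and $\{I(y,B')\}_{y\in Y}$ has a common point.

If the first family has none, then two of its intervals are disjoint, by Helly's theorem on the line. Every interval of the second family meets both of them. Choose one point of each such intersection with the left-hand interval. The largest chosen point lies in every interval of the second family, which proves the claim.

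After exchanging names if necessary, let $\xi^*$ lie in $I(x,B)$ for all $x\in X$. Choose $\nu/2$ points of $X$ whose values $\varphi(x)$ lie on the same closed side of $\xi^*$. Order them by $|\varphi(x)-\xi^*|$. Let $Y'$ be the nearer half and $X'$ the farther half.

For $x\in X'$ and $y\in Y'$, the point $\varphi(y)$ lies between $\xi^*$ and $\varphi(x)$, so $\varphi(y)\in I(x,B)$. Also $\varphi(y)\in I(y,B'')$ for every set $B''$. Therefore $(X',B)$ and $(Y',B'')$ form a tie of size $\nu/4$ at stage $j$ for *every* $B''$ disjoint from $B$. These choices are made without looking at $\sigma_j$.

*Step 2: passing through a block.* There are three cases.

- If $\sigma_j\subseteq B\cup B'$, the original tie persists to stage $j+1$ by Lemma 1. This has probability $p^{cL}$.
- If the first case fails but $|\sigma_j\setminus B|\le f$, choose $B''$ disjoint from $B$ and containing $\sigma_j\setminus B$. By Step 1 and Lemma 1, there is a tie of size $\nu/4$ at stage $j+1$. This has probability $\pi(p^L)-p^{cL}$.
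- Otherwise, stop.

The conditional expectation of $\nu_{j+1}^3$ given the earlier blocks is thus

$$\Big(p^{cL}+\frac{\pi(p^L)-p^{cL}}{64}\Big)\nu_j^3=\Pi(p^L)\,\nu_j^3 .$$

It follows that

$$E[\nu_q^3]=64^q\,\Pi(p^L)^q. \tag{14}$$

*Step 3: a large tie forces a large error.* Consider a final tie of size $\nu>0$. By (2), for $x\in X$ and $y\in Y$,

$$\Delta[k;x,B]^2+\Delta[k;y,B']^2\ge\tfrac12\rho^{2k}(x-y)^2 .$$

The $i$-th nearest other grid point to $x$ is at distance at least $id/2$. Hence $\sum_{y\in Y}(x-y)^2\ge d^2\nu^3/12$. Summing over the $\nu^2$ pairs and dividing by $\nu$, we obtain

$$\sum_{x\in X_0}\sum_B\Delta[k;x,B]^2\ge\frac{\rho^{2k}d^2\nu_q^3}{24},$$

where $B$ now ranges over all sets of $f$ sources. This also holds when $\nu_q=0$.

Take expectations, use (14), and divide by the number $M\binom rf$ of terms. We find $x\in X_0$ and $B$, neither of which depends on the link pattern, such that

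$$E\big[\Delta[qL;x,B]^2\big]\ge\frac{W^2}{192\binom rf}\Big(\rho^{2L}\,\Pi(p^L)\Big)^q .$$

If (13) fails, this tends to infinity for every choice of interval. By Lemma 2, the filter does not succeed. ∎

**Corollary 2.** *Let $n=1$, $f\ge1$ and $\rho>1$. Let $p_m$ be the supremum of the erasure probabilities for which some filter of order $m$ succeeds on the $r$-star. Then*

$$p_1<p_2=p_3=\dots=\rho^{-2/(r-2f)} .$$

*If $r=2f+1$, then $p_2=\rho^{-2}$ for every $f$, while*

$$p_1\le(f+1)^{-1/L},\qquad L=\lceil4/\log_2\rho\rceil .$$

*Proof.* The equalities follow from Theorem 1 and Proposition 1. The function $\Pi$ is continuous and increasing, and $\Pi(p)>p^c$. So (13) with $L=1$ fails for all $p$ above some value strictly smaller than $\rho^{-2/c}$.

For $r=2f+1$, we have $\pi(p^L)=1-(1-p^L)^{f+1}$. The stated $L$ gives $\rho^{2L}\ge256$, so (13) forces $\pi(p^L)\le1/4$. Then $e^{-(f+1)p^L}\ge3/4$, and hence $(f+1)p^L<1$. ∎

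**Remark 4.** Take $\rho=2$ and $f=3$, the values used for illustration in [1], with $r=10$. The condition of [1] allows $p$ up to about $0.04$. Proposition 2 allows about $0.38$, and the ES filter allows every $p<2^{-1/2}\approx0.71$. For $r=7$, where the erasure theorem of [1] does not apply, the ES filter allows every $p<1/4$.

**Remark 5.** The attack that approaches $\Delta[k]$ depends on the horizon $k$, but this dependence can be removed by randomizing. When (13) fails, Lemma 2 gives fixed $x$ and $B$ and increasing times $k_j$ with $E[\Delta[k_j;x,B]^2]\ge4^j$. An adversary that targets $k_j$ with probability $2^{-j}$ makes the mean-square error unbounded. The same device applies to Theorem 2.

## VIII. Conclusion

For an unstable mode of dimension $n$ and any $f\ge1$, the minimal order of a continuous Byzantine-resilient observer on strongly robust networks with arbitrary bounded outages is $n+1$. The same order attains the best erasure threshold possible over strongly $r$-robust networks. For scalar modes, order one does not, so the first scalar of memory raises this threshold and further scalars do not.

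Three questions remain open. We have not determined the exact threshold for order one. Our proof of Theorem 3 uses advance knowledge of the erasures, and we do not know whether it extends to causal adversaries. Finally, we have not minimized the number of flag bits or the transient error of the ES filter.

## References

[1] A. Mitra and S. Sundaram, "Secure distributed state estimation of an LTI system over time-varying networks and analog erasure channels," arXiv:1801.08912, 2018.

[2] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019. arXiv:1802.09651.

[3] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[4] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," *Automatica*, vol. 81, pp. 123–132, 2017.

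[5] D. Saldaña, A. Prorok, S. Sundaram, M. F. Campos, and V. Kumar, "Resilient consensus for time-varying networks of dynamic agents," in *Proc. American Control Conference*, 2017, pp. 252–258.

[6] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE Journal on Selected Areas in Communications*, vol. 31, no. 4, pp. 766–781, 2013.

[7] Y. Chen, S. Kar, and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," arXiv:1709.06156, 2017.

[8] V. Gupta, A. F. Dana, J. P. Hespanha, R. M. Murray, and B. Hassibi, "Data transmission over networks for estimation and control," *IEEE Transactions on Automatic Control*, vol. 54, no. 8, 2009.

[9] R. S. Boyer and J S. Moore, "MJRTY—A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*. Kluwer, 1991.

[10] P. McCullagh, "Möbius transformation and Cauchy parameter estimation," *Annals of Statistics*, vol. 24, no. 2, 1996.

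[11] P. Ševera, "The geometry of the maximum likelihood of Cauchy-like distributions," arXiv:2311.07165, 2023.

[12] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

[13] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, no. 2, 1980.

[14] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.
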